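# Output Feedback With a Bank of High-Gain Observers: A Short Proof of Boundedness Under Small Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Esfandiari and Shakarami on output feedback with multiple high-gain observers (MHGO) combined by recursive least squares (RLS). The plant is a nonlinear system of order $n$ in canonical form. The state feedback is locally Lipschitz, globally bounded in the state, and asymptotically stabilizes a compact set. Initial conditions range over compact sets, with the plant and controller starting in the region of attraction. All closed-loop signals are then bounded, provided that the observer parameter $\epsilon$ is small and the noise bound is a sufficiently small multiple of $\epsilon^{n-1}$. The proof rests on the normal equation of least squares and one application of Gronwall's inequality, and it uses no Lyapunov function. It also shows that the thresholds on $\epsilon$ and on the noise can be chosen independently of the number of observers, the RLS gain, and the initial spread of the bank.

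## I. Introduction

A feedback law designed for the full state must usually be run on an estimate. High-gain observers (HGOs) supply such an estimate quickly and need little knowledge of the plant. Their transients peak, but a globally bounded controller protects the plant from the peaks [1]. This observation underlies the semiglobal results of [2] and the separation principle of [3]. Measurement noise limits the usable gain, and the resulting closed-loop trade-off is analyzed in [4].

Another line of work runs several models or observers in parallel, and either selects one of them [5] or combines them with adaptive weights [6]. The MHGO of [7], [8] is of the second kind. Esfandiari and Shakarami [9, Theorem 1] showed that feedback based on the MHGO keeps the closed loop bounded under sufficiently small noise. They treat the loop as a singularly perturbed system, with a quadratic Lyapunov function for the estimation error and a converse Lyapunov function for the plant. That is the only proof of the theorem known to the present author. All comparisons below refer to the arXiv version of [9]; its journal version and [8] were not examined.

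The proof given here borrows three familiar ideas. The first is the integral form of RLS [10]. The second comes from parameter estimation-based observers [11], [12]: estimating a state amounts to fitting a constant vector, and observability over one interval suffices for the fit. The third is to derive bounds for all time from closeness of trajectories over finite intervals [13], [14]. The contributions are as follows:

- The MHGO is shown to obey, from time $\epsilon$ onward and as long as the plant nonlinearity is bounded, the same type of error bound as a single HGO. The constant in the bound does not depend on the bank.
- Theorem 1 of [9] is deduced under the hypotheses of that paper, using only linear estimates and elementary facts about differential equations.
- The admissible values of $\epsilon$ and of the noise bound are shown to be uniform over all banks whose initial combined estimate lies in a given compact set.

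Section II states the assumptions. Section III bounds the estimation error, and Section IV proves the theorem. Section V compares the two proofs, and Section VI concludes.

## II. System Description and Problem Formulation

The plant is

$$
\dot x=Ax+Bf(x,u),\qquad y=Cx+\nu(t), \tag{1}
$$

where $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The matrix $A$ has ones on its superdiagonal and zeros elsewhere, $B=[0\ \cdots\ 0\ 1]^T$, and $C=[1\ 0\ \cdots\ 0]$. The noise is measurable and satisfies $|\nu(t)|\le\bar\nu$. Norms are Euclidean or induced by the Euclidean norm.

The controller is

$$
u=g(q,\theta),\qquad \dot\theta=h(q,\theta), \tag{2}
$$

where $q=x$ under state feedback and $q$ is an estimate of $x$ under output feedback. With $\chi=(x,\theta)$, equations (1) and (2) become

$$
\dot\chi=F(\chi,q):=\begin{bmatrix}Ax+Bf(x,g(q,\theta))\\ h(q,\theta)\end{bmatrix}. \tag{3}
$$

Write $F_0(\chi)=F(\chi,x)$ for the state feedback vector field and $\Phi(t,\xi)$ for its flow. The domain of interest is an open set $\mathcal D=\mathcal X\times\Theta$.

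*Assumption 1:* The function $f$ is locally Lipschitz on $\mathcal X\times\mathbb R$. The functions $g$ and $h$ are continuous on $\mathbb R^n\times\Theta$ and locally Lipschitz on $\mathcal D$. They are globally bounded in $q$, that is, bounded on $\mathbb R^n\times\Theta_0$ for each compact $\Theta_0\subset\Theta$.

*Assumption 2:* A compact positively invariant set $\Sigma\subset\mathcal D$ is asymptotically stable for $\dot\chi=F_0(\chi)$. Its region of attraction in $\mathcal D$ is denoted by $\mathcal R$.

These are the hypotheses of [9], except that $f$ need not vanish on $\Sigma$. The notation of [9] suppresses $\theta$ in the sets. Here it is included in the state, as in [3], and Remark 2 covers the other reading. For a static controller, $\chi=x$.

## III. Observation Structure

### A. High-Gain Observer

Fix $\kappa=[\kappa_1\ \cdots\ \kappa_n]^T$ such that $A_o=A-\kappa C$ is Hurwitz. For $\epsilon\in(0,1]$, let $H=[\kappa_1/\epsilon\ \cdots\ \kappa_n/\epsilon^n]^T$. Each observer in the bank is a copy of

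$$
\dot z=Az+H(y-Cz). \tag{4}
$$

The scaling $D=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})$ satisfies

$$
D(A-HC)D^{-1}=A_o/\epsilon,\quad CD=C,\quad \|D\|=1,\quad \|D^{-1}\|=\epsilon^{1-n}.
$$

There are positive constants $k,\lambda,\mu$, depending only on $\kappa$, such that for all $t\ge0$ and $w\in\mathbb R^n$,

$$
\|e^{A_ot}\|\le ke^{-\lambda t},\qquad \int_0^1|Ce^{A_os}w|^2\,ds\ge\mu\|w\|^2. \tag{5}
$$

The second inequality is observability. Indeed, if the integral vanishes, then $\zeta(s)=e^{A_os}w$ solves $\dot\zeta=A\zeta$ on $[0,1]$. Its components are then successive derivatives of $\zeta_1\equiv0$, so $w=0$.

**Lemma 1.** *Suppose that $|f(x,u)|\le\bar f$ along a solution of (1) on $[0,t^*)$, and put $d=\epsilon^n\bar f+\bar\nu$. On that interval, every solution of (4) satisfies*

$$
\|D(x(t)-z(t))\|\le c_0\big(\|x(0)-z(0)\|\,e^{-\lambda t/\epsilon}+d\big), \tag{6}
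$$

*where $c_0=k\max\{1,\,1/\lambda,\,\|\kappa\|/\lambda\}$.*

*Proof:* The vector $\eta=D(x-z)$ obeys $\epsilon\dot\eta=A_o\eta+\epsilon^nBf(x,u)-\kappa\nu$. Apply variation of constants and the first inequality in (5). ∎

### B. Multiple High-Gain Observers

Let $\hat x_1,\dots,\hat x_N$ solve (4) from arbitrary initial conditions. The combined estimate is

$$
\hat x_o=\sum_{i=1}^N\hat\beta_i\hat x_i=\hat x_N-E\hat\beta, \tag{7}
$$

where $\hat\beta=[\hat\beta_1\ \cdots\ \hat\beta_{N-1}]^T$, $\hat\beta_N=1-\sum_{i<N}\hat\beta_i$, and the $i$th column of $E$ is $\hat x_N-\hat x_i$. With $\omega=E^TC^T$ and $\gamma>0$, the RLS law of [9] is

$$
\dot{\hat\beta}=-P\omega\,(y-C\hat x_o),\qquad \dot P=-P\omega\omega^TP,\qquad P(0)=\gamma I. \tag{8}
$$

The initial value $\hat\beta(0)$ is arbitrary.

**Lemma 2.** *Under the hypothesis of Lemma 1, the signals $x-\hat x_i$, $P$ and $\hat\beta$ are bounded on $[0,t^*)$. Moreover, for $\epsilon\le t<t^*$, the error $e_o=x-\hat x_o$ satisfies*

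$$
\|e_o(t)\|\le c\,\epsilon^{1-n}\big(\|e_o(0)\|\,e^{-\lambda t/\epsilon}+\epsilon^n\bar f+\bar\nu\big), \tag{9}
$$

*where $c$ depends only on $\kappa$.*

*Proof:* Lemma 1 bounds each $x-\hat x_i$. Freeze the weights at their initial values and set

$$
z=\sum_{i=1}^N\hat\beta_i(0)\hat x_i,\qquad b=\hat\beta-\hat\beta(0),\qquad r=y-Cz .
$$

Since the weights sum to one, $z$ solves (4) with $z(0)=\hat x_o(0)$. Lemma 1 therefore gives $|r|\le\bar r:=(c_0+1)(\|e_o(0)\|+d)$. The columns of $E$ are differences of solutions of (4), so

$$
\hat x_o=z-Eb,\qquad DE(t)=e^{A_ot/\epsilon}DE(0). \tag{10}
$$

Let $R(t)=\gamma^{-1}I+\int_0^t\omega\omega^T ds$. Its inverse solves the initial value problem for $P$, so $P=R^{-1}$ and $\|P\|\le\gamma$. By (8) and (10), $R\dot b=-\omega(r+\omega^Tb)$, which says that $\frac{d}{dt}(Rb)=-\omega r$. Integration gives the normal equation

$$
R(t)b(t)=-\int_0^t\omega(s)r(s)\,ds. \tag{11}
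$$

Fix $t$ and put $w=DE(0)b(t)$, so that $\omega(s)^Tb(t)=Ce^{A_os/\epsilon}w$. Multiplying (11) by $b(t)^T$ and using (5) yields

$$
\frac{\|b(t)\|^2}{\gamma}+\int_0^t|Ce^{A_os/\epsilon}w|^2ds
\;\le\;\bar r\int_0^t|Ce^{A_os/\epsilon}w|\,ds
\;\le\;\frac{\epsilon k\bar r}{\lambda}\,\|w\|. \tag{12}
$$

Each term on the left gives one of the remaining claims. Since $\|w\|\le\|E(0)\|\,\|b(t)\|$, the first term gives $\|b(t)\|\le\gamma\epsilon k\bar r\|E(0)\|/\lambda$. Thus $\hat\beta$ is bounded.

For $t\ge\epsilon$, the second term is at least $\epsilon\mu\|w\|^2$ by (5), so $\|w\|\le k\bar r/(\lambda\mu)$. By (10),

$$
De_o(t)=D(x(t)-z(t))+e^{A_ot/\epsilon}w .
$$

Together with (5), (6) and $\|D^{-1}\|=\epsilon^{1-n}$, this gives (9) with $c=c_0+k^2(c_0+1)/(\lambda\mu)$. ∎

## IV. Robustness Analysis of the MHGO-Based Controller

From now on $q=\hat x_o$ in (2). Two standard consequences of the assumptions are needed, and their proofs are included.

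*Fact 1:* For each compact $\Omega\subset\mathcal D$ there is $L>0$ such that, for all $\chi,\xi\in\Omega$ and $q\in\mathbb R^n$, one has $|f(x,g(q,\theta))|\le L$ and

$$
\|F(\chi,q)-F_0(\xi)\|\le L\|\chi-\xi\|+L\min\{1,\|x-q\|\}. \tag{13}
$$

Indeed, $F$ is bounded on $\Omega\times\mathbb R^n$, its $n$th component is $f(x,g(q,\theta))$, and $F_0$ is Lipschitz on $\Omega$. To estimate $F(\chi,q)-F_0(\chi)$, use the Lipschitz property when $\|x-q\|$ is below a small fixed threshold, and boundedness otherwise.

*Fact 2:* The set $\mathcal R$ is open. For compact $K\subset\mathcal R$, the state feedback trajectories from $K$ approach $\Sigma$ uniformly, and

$$
\Gamma(K):=\Sigma\cup\{\Phi(t,\xi):t\ge0,\ \xi\in K\}
$$

is a compact subset of $\mathcal R$.

To see this, let $\rho>0$ and take an open neighborhood $U\subset\mathcal R$ of $\Sigma$ whose trajectories stay within $\rho$ of $\Sigma$. The sets $\{\xi:\Phi(t,\xi)\in U\}$, $t\ge0$, are open and their union is $\mathcal R$. Finitely many of them cover $K$, which gives uniform convergence. Finally, any sequence $\Phi(t_j,\xi_j)$ with $\xi_j\in K$ has a subsequence along which either $(t_j,\xi_j)$ converges or $t_j\to\infty$. In the latter case it accumulates on $\Sigma$, so $\Gamma(K)$ is compact.

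**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal S_1\subset\mathcal R$ and $\mathcal S_2\subset\mathbb R^n$ be compact. There is $\delta\in(0,1]$ with the following property. If*

$$
0<\epsilon\le\delta,\qquad \bar\nu\le\delta\,\epsilon^{n-1}, \tag{14}
$$

*then every closed-loop solution with $(\chi(0),\hat x_o(0))\in\mathcal S_1\times\mathcal S_2$ exists for all $t\ge0$, and $x$, $\theta$, $\hat x_o$, $\hat x_i$, $\hat\beta$ and $P$ are bounded. The same $\delta$ works for all $N$, all $\gamma>0$, and all initial values $\hat x_i(0)$, $\hat\beta(0)$ that give $\hat x_o(0)\in\mathcal S_2$.*

*In particular, Theorem 1 of [9] holds with $\epsilon_2^*=\delta$, any $\epsilon_1^*\in(0,\delta)$, and $\bar\nu^*=\delta(\epsilon_1^*)^{n-1}$.*

*Proof:* The constants are chosen first. Let $\Gamma=\Gamma(\mathcal S_1)$. By Fact 2, there are $\rho>0$ and $T>0$ such that

$$
K=\{\xi:\operatorname{dist}(\xi,\Gamma)\le3\rho\}\subset\mathcal R
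$$

and $\operatorname{dist}(\Phi(T,\xi),\Sigma)\le\rho$ for all $\xi\in K$. Take $L$ from Fact 1 for $\Omega=\Gamma(K)$, and let $a$ bound $\|e_o(0)\|$ over $\mathcal S_1\times\mathcal S_2$. Put

$$
c_1=c\Big(a\sup_{0<\epsilon\le1}\epsilon^{-n}e^{-\lambda/\sqrt\epsilon}+L+1\Big)<\infty,
$$

and choose $\delta\in(0,1]$ so that

$$
Le^{LT}\big(\sqrt\delta+c_1T\delta\big)\le\rho. \tag{15}
$$

None of these choices involves the bank.

Assume (14). Let $[0,t^*)$ be the largest interval on which the solution exists and $\operatorname{dist}(\chi,\Gamma)<3\rho$. On this interval $\chi\in K$, so Lemma 2 applies with $\bar f=L$. Since $\sqrt\epsilon\ge\epsilon$, it gives

$$
\|e_o(t)\|\le c_1\delta\qquad\text{for }\sqrt\epsilon\le t<t^*. \tag{16}
$$

Fix $t<t^*$ and let $s=\max\{0,t-T\}$. Compare $\chi$ with the state feedback trajectory $\psi(\tau)=\Phi(\tau-s,\chi(s))$. Both lie in $\Omega$ for $\tau\in[s,t]$, so (13) gives

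$$
\|\chi(\tau)-\psi(\tau)\|\le L\int_s^\tau\|\chi-\psi\|\,d\sigma+L\int_s^t\min\{1,\|e_o\|\}\,d\sigma .
$$

In the last integral, times before $\sqrt\epsilon$ contribute at most $\sqrt\delta$. By (16), later times contribute at most $c_1T\delta$. Gronwall's inequality and (15) now yield

$$
\|\chi(t)-\psi(t)\|\le\rho. \tag{17}
$$

If $t\le T$, then $s=0$ and $\psi(t)\in\Gamma$. If $t>T$, then $\psi(t)=\Phi(T,\chi(s))$ is within $\rho$ of $\Sigma\subset\Gamma$. In both cases, $\operatorname{dist}(\chi(t),\Gamma)\le2\rho$.

Since $x$ is bounded on $[0,t^*)$, Lemma 2 shows that $\hat x_i$, $\hat\beta$ and $P$ are bounded there, and hence so is $\hat x_o$. The full state thus stays in a compact subset of its domain. If $t^*$ were finite, the solution would continue past $t^*$ with $\operatorname{dist}(\chi,\Gamma)<3\rho$, contradicting maximality. Therefore $t^*=\infty$. ∎

*Remark 1:* In the proof, $\rho$ may be taken arbitrarily small and then $T$ arbitrarily large, at the cost of a smaller $\delta$. By (17), $\chi$ stays within $\rho$ of the state feedback trajectory on $[0,T]$ and within $2\rho$ of $\Sigma$ afterward. These bounds on $\chi$ are uniform over the banks in Theorem 1. The bounds on $\hat x_i$, $\hat\beta$, $P$ and the initial peak of $\hat x_o$ may depend on the bank.

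*Remark 2:* The notation of [9] can also be read literally. In that reading the sets lie in $x$-space, the bounds and Lipschitz constants do not depend on $\theta$, and a Lyapunov function of $x$ alone decreases for every value of $\theta$. Fact 2 then holds uniformly over all signals $\theta(\cdot)$, with sublevel sets in the role of $\Gamma(\cdot)$. The same proof applies with $\chi=x$ and with $\psi$ driven by the closed-loop signal $\theta(\cdot)$. It bounds all the signals listed in [9, Theorem 1], and $\theta$ cannot escape in finite time because $h$ is bounded.

## V. Comparison With the Original Proof

The table lists the steps of the proof in [9] and what replaces each of them.

| Task | Proof in [9] | Present proof |
|---|---|---|
| Estimation error | Time-varying equation for $De_o$, quadratic Lyapunov function, and entry time into a residual set | Variation of constants and inequality (12) |
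| Boundedness of the weights | Separate integral estimate | The same inequality (12) |
| Boundedness of the plant state | Converse Lyapunov theorem, transient estimate, and invariant product set | One Gronwall estimate (17) |
| Choice of $\epsilon$ and $\bar\nu$ | Case analysis of the critical points of the error bound (Lemma 3 there) | Inequality (15) |

The saving in the observer analysis comes from never differentiating $e_o$. Differentiation produces terms containing $EPE^T$, which [9] bounds in norm, so the constants there depend on $\gamma$ and $E(0)$. In (12), the term containing $\gamma$ has a favorable sign and is dropped when the error is estimated. The argument also does not require $N\ge n+1$, or that $x(0)$ lie in the convex hull of the $\hat x_i(0)$.

## VI. Conclusions

The MHGO estimate is the state of a single HGO plus a free response of the observer, fitted to the output residual by regularized least squares. The normal equation bounds that free response, and a comparison over a window of fixed length then keeps the plant bounded. Under Assumptions 1 and 2, this proves the theorem of [9] for small $\epsilon$ and small noise, with thresholds that do not depend on the bank. The argument does not address whether the MHGO outperforms a single HGO, as the simulations in [9] suggest.
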